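# Concentration of Fokker–Planck eigenmodes on the invariant distribution: a sharp inequality and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network solver of Kreider, Thomas and Li for stochastic oscillators relies on the expectation that Fokker–Planck eigenmodes concentrate where the invariant distribution $P_0$ does. We determine how far this is true. Suppose that the transition density equals $P_0$ plus finitely many oscillating modes, up to an $L^1$ remainder $\Gamma e^{-bt}$. Then a mode with decay rate $a<b$ has at most a fraction $C\,\Gamma^{a/b}P_0(E)^{1-a/b}$ of its mass in any set $E$, where $C$ depends only on the retained eigenvalues. Both exponents are optimal for every ratio $b/a>1$. No information about eigenvalues can replace $\Gamma$. Indeed, every smooth elliptic diffusion on $\mathbb R^n$, $n\ge2$, that comes down from infinity can be extended by one passive variable so that finitely many prescribed decaying modes become nearly singular to $P_0$, while the low-lying eigenvalues and Koopman eigenfunctions stay exactly the same. We obtain robustly oscillatory examples in three dimensions, and in four dimensions with additive isotropic noise.

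## 1. Introduction

Noisy rhythms in physics and biology are commonly described by stochastic differential equations (SDEs) whose densities relax through damped oscillations. The slowest oscillation is a complex eigenmode of the Fokker–Planck (forward) operator. The corresponding eigenfunction of the stochastic Koopman (backward) operator is the $Q$-function, whose argument defines an asymptotic phase [2, 3].

Kreider, Thomas and Li [1] compute both eigenfunctions by training a neural network on Monte Carlo data. For the forward problem, they draw most collocation points from a long trajectory. This is economical if a region carrying nearly all of the invariant distribution also carries nearly all of the eigenmode. They note that they know of no supporting result [1, §3.1], and expect that concentration theorems for invariant [4–6] and quasi-stationary [7] distributions can be adapted. Those theorems concern positive solutions, whereas an oscillating mode is complex-valued.

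The closest estimate we know is due to Hervé and Ledoux [8, Proposition 2.2], who bound backward eigenfunctions by a fractional power of a Lyapunov function. Our optimization over time in §3 is of the same kind. Gu [9] relates the localization of a backward eigenvector to entropy production. Seibold [10] finds, numerically and by weak-noise asymptotics, that the slow forward modes of several quantum oscillators lie on their attracting cycles. It is also known that nonreversible dynamics can have very large expansion coefficients [11], and can be geometrically ergodic without a gap in $L^2(P_0)$ [12]. We have not found an inequality that compares an oscillating forward mode with $P_0$ on arbitrary sets.

Here we prove such an inequality, assuming a bound on the error of the truncated eigenfunction expansion used in [1] (Theorem 3.1). It is attained up to a constant factor (Theorem 5.1). Without that assumption, we construct oscillators with a fixed spectrum and a fixed $Q$-function whose forward modes separate completely from $P_0$ (Theorem 4.6). The amount of stationary trajectory data needed to learn the leading forward mode is then unbounded (Corollary 4.7).

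The construction attaches a variable that records how long the oscillator has stayed away from a small ball. An absence of length $t$ has probability of order $e^{-\kappa t}$, but has weight $e^{(a-\kappa)t}$ in a mode with decay rate $a$. When $\kappa<a$, the longest absences that the variable can resolve dominate the mode. The variable is a diffusive analogue of the "winning streak" Markov chain [13].

We fix notation in §2 and prove the inequality in §3. The construction occupies §4, and §5 applies it to the Stuart–Landau oscillator.

## 2. Mathematical preliminaries

We study nonexplosive Itô diffusions

$$dX=f(X)\,dt+g(X)\,dW \tag{2.1}$$

on $\mathbb R^n$, with smooth coefficients, nonsingular $gg^T$, backward operator $\mathcal L^\dagger$, and stationary density $P_0$. We identify densities with measures and write $\|\cdot\|$ for the $L^1$ (total variation) norm and the associated operator norm. The transition density $\rho(\cdot,t\,|\,x)$ is strictly positive and depends continuously on $x$ in $L^1$. See [14] for standard facts on elliptic diffusions.

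Let $\mathcal T_t$ be the forward semigroup. A *forward eigenmode* is a nonzero $P_\lambda\in L^1$ with $\mathcal T_tP_\lambda=e^{\lambda t}P_\lambda$. Its decay rate and mass distribution are

$$a=-\Re\lambda,\qquad m_\lambda=|P_\lambda|/\|P_\lambda\|.$$

Since $\mathcal T_t|P_\lambda|\ge|\mathcal T_tP_\lambda|$, we have

$$\mathcal T_tm_\lambda\ge e^{-at}m_\lambda. \tag{2.2}$$

Backward eigenfunctions are denoted by $Q^*_\lambda$. Following [1, 2], a system is *robustly oscillatory* if its slowest nonzero eigenvalues form a simple pair $-a\pm i\omega$, the quality factor $\omega/a$ is large, and all remaining nonzero eigenvalues decay faster by a fixed factor.

We call (2.1) *confined* if $n\ge2$ and it comes down from infinity: for each $t>0$, the laws of $X_t$ form a tight family as $X_0$ ranges over $\mathbb R^n$. In that case $\mathcal T_t$ is compact on $L^1$. Indeed, $\mathcal T_t1_{\mathcal R}$ is compact for each compact box $\mathcal R$, by continuity of $\rho$, and $\|1_{\mathcal R^c}\mathcal T_t\|\to0$ as $\mathcal R$ grows. Thus $\mathcal T_{2t}$ is a norm limit of compact operators.

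We use two classical results. First, a compact semigroup has discrete eigenvalues of finite multiplicity. If none has real part $-b$, the semigroup decays at some rate $b'>b$ on the spectral complement of those with $\Re\lambda>-b$ [15, Ch. V]. Second, by Jentzsch's theorem [16, V.6.6], a compact integral operator on $L^1$ with strictly positive kernel has a simple positive eigenvalue that exceeds all others in modulus, with strictly positive left and right eigenfunctions. In particular, the nonzero eigenvalues of a confined system have $a>0$.

## 3. Concentration of the forward eigenmodes

Lyapunov bounds pass directly to eigenmodes. Suppose $\Psi\ge0$ is $m_\lambda$-integrable and $\mathcal L^\dagger\Psi\le-\gamma\Psi+L$, with $\gamma>a$ and $L\ge0$. Then (2.2) gives $(e^{-at}-e^{-\gamma t})\int\Psi\,dm_\lambda\le Lt$, and letting $t\to0$ yields

$$\int\Psi\,dm_\lambda\le L/(\gamma-a). \tag{3.1}$$

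This does not compare $m_\lambda$ with $P_0$. For that purpose we quantify the truncation used in [1]. Let $\lambda_j=-a_j+i\omega_j$, $1\le j\le M$, be eigenvalues with $\omega_j>0$ and $0<a_j<b$. Assume that, for some function $V\ge1$ and all $t\ge0$,

$$\Big\|\rho(\cdot,t\,|\,x)-P_0-2\Re\sum_{j=1}^M e^{\lambda_jt}Q^*_{\lambda_j}(x)P_{\lambda_j}\Big\|\le V(x)e^{-bt}. \tag{3.2}$$

Every confined, robustly oscillatory system satisfies (3.2) with $M=1$, some $b>a_1$, and constant $V$.

**Theorem 3.1.** *Assume (3.2). Let $\lambda$ be one of the $\lambda_j$, and put $\upsilon=b/a$, $\sigma=\sum_j\pi/\omega_j$ and $\Gamma=\int V\,dm_\lambda$. If $\Gamma<\infty$, then every Borel set $E$ satisfies*

$$m_\lambda(E)\le 2e^{a\sigma}\,\Gamma^{1/\upsilon}\,P_0(E)^{1-1/\upsilon}. \tag{3.3}$$

*Proof.* An oscillating mode can be canceled by an average over time with positive weights. The probability measure

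$$\eta_j=\frac{\delta_0+e^{\pi a_j/\omega_j}\,\delta_{\pi/\omega_j}}{1+e^{\pi a_j/\omega_j}}$$

satisfies $\int e^{\lambda_js}\eta_j(ds)=0$. The convolution $\eta=\eta_1*\cdots*\eta_M$ is supported in $[0,\sigma]$ and cancels all $M$ modes. Therefore

$$\int\rho(E,t+s\,|\,x)\,\eta(ds)\le P_0(E)+V(x)e^{-bt}.$$

Integrate against $m_\lambda(dx)$ and apply (2.2) to obtain

$$e^{-a(t+\sigma)}m_\lambda(E)\le P_0(E)+\Gamma e^{-bt}.$$

Choose $t\ge0$ with $\Gamma e^{-bt}=P_0(E)$, or let $t\to\infty$ if $P_0(E)=0$. ∎

The constant involves neither the dimension nor the coefficients, and for $M=1$ it tends to $2$ as the quality factor grows. Any concentration estimate for $P_0$ thus transfers to $P_\lambda$ once $\Gamma$ is controlled. Oscillation is essential to the argument. A two-state Markov chain has the real mode $(1,-1)$ and no remainder, however unequal its stationary weights are.

Theorem 3.1 also gives a guarantee for collocation. Partition the state space into $J$ cells and draw $N_x$ independent points from $P_0$. The unsampled cells have expected $P_0$-mass at most $J/(eN_x)$. By Jensen's inequality, their expected $m_\lambda$-mass is at most $2e^{a\sigma}\Gamma^{1/\upsilon}\big(J/(eN_x)\big)^{1-1/\upsilon}$.

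## 4. Construction of oscillators with displaced eigenmodes

We first attach a passive variable and compute the spectrum. We then study long absences from a ball, and use them to bound the eigenmodes and the truncation error. Finally, we identify the limiting shape of the modes.

Throughout this section, (2.1) is a confined *base system*, with semigroup $\mathcal S_t$, stationary density $p_0$ and eigenmodes $p_\lambda$. The symbols $\mathcal T_t$, $P_\lambda$ and $m_\lambda$ refer to the extended system. Constants $C$ do not depend on $\varepsilon$, $\delta$, time, or the initial point. We write $\asymp$ for equality up to such constants as $\varepsilon\to0$.

### 4.1. Step 1: the passive variable

Let $O$ be the open ball with center $x_0$ and radius $r_0$, and put $d(x)=r_0^2-|x-x_0|^2$. Define $F=\exp(-d^{-1/2})$ on $O$ and $F=0$ elsewhere. Both $F$ and $\sqrt F$ are smooth, and $0\le F\le1$. For $c\ge2$ and $0<\varepsilon\le1$, consider

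$$dX=f(X)\,dt+g(X)\,dW,\qquad dZ=-cZ\,dt+\sqrt{2c\,(\varepsilon^2+F(X))}\;dW', \tag{4.1}$$

where $W'$ is an independent Wiener process. As for the Ornstein–Uhlenbeck process, a discrete spectrum requires a decay condition in $z$. We work in $\mathcal E=L^1(e^{|z|}dx\,dz)$.

**Lemma 4.1.** *The semigroup $\mathcal T_t$ is compact on $\mathcal E$. Its eigenvalues, with algebraic multiplicity, are $\lambda-kc$, where $\lambda$ is a base eigenvalue and $k=0,1,2,\dots$. For $\Re\lambda>-c$, the backward eigenfunctions are those of the base, and each $p_\lambda$ is the $x$-marginal of a unique eigenmode $P_\lambda$.*

*Proof.* Given the path of $X$ and $Z_0=z$, the variable $Z_t$ is Gaussian with mean $e^{-ct}z$ and variance at most $2$. By Cauchy–Schwarz,

$$e^{-|z|}\,\mathbb E\big[e^{|Z_t|};(X_t,Z_t)\notin\mathcal R\big]\le Ce^{-(1-e^{-ct})|z|}\;\mathbb P\big((X_t,Z_t)\notin\mathcal R\big)^{1/2}.$$

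This tends to zero uniformly in $(x,z)$ as the box $\mathcal R$ grows. Compactness follows as in §2.

Put $\mathcal I_k\mu=\int z^k\mu(\cdot,z)\,dz$ and $\mathcal E_k=\{\mu\in\mathcal E:\mathcal I_j\mu=0\text{ for }j<k\}$. The map $\mathcal I_k:\mathcal E_k\to L^1$ is onto, with kernel $\mathcal E_{k+1}$. Since $Z_t-e^{-ct}Z_0$ does not depend on $Z_0$, each $\mathcal E_k$ is invariant and

$$\mathcal I_k\mathcal T_t=e^{-kct}\mathcal S_t\mathcal I_k\quad\text{on }\mathcal E_k.$$

The same relation intertwines the spectral projections. So if $\mathcal G$ is the generalized eigenspace at $\Lambda$, then $\mathcal I_k$ maps $\mathcal G\cap\mathcal E_k$ onto the generalized eigenspace of the base at $\Lambda+kc$. Finally, $\bigcap_k\mathcal E_k=\{0\}$, because an element of $\mathcal E$ is determined by its moments in $z$. This proves the statements about eigenvalues and forward modes. Backward eigenfunctions of the base remain eigenfunctions of (4.1), and by dimension there are no others when $\Re\lambda>-c$. ∎

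For all but countably many $c$, only one $k$ contributes to each eigenvalue. We always choose such a $c$, so the extension creates no Jordan blocks.

Let $G_v$ be the centered Gaussian density of variance $v$, and put $\mathcal J\mu=\mu\otimes G_{\varepsilon^2}$. Conditioning on $X$ gives

$$\mathcal T_t\mathcal J\mu=\mathbb E_\mu\big[\delta_{X_t}\otimes G_{\varepsilon^2+Y_t}\big],\qquad Y_t=2c\int_0^te^{-2c(t-r)}F(X_r)\,dr\in[0,1], \tag{4.2}$$

where $\mathbb E_\mu=\int\mathbb E_x\,\mu(dx)$. If $a<c$, then $P_\lambda-\mathcal Jp_\lambda$ lies in $\mathcal E_1$, on which $\mathcal T_1$ has spectral radius $e^{-c}$. Hence

$$P_\lambda=\lim_{t\to\infty}e^{-\lambda t}\mathcal T_t\mathcal Jp_\lambda=\mathcal Jp_\lambda+\sum_{k\ge0}e^{-\lambda(k+1)}\mathcal D_kp_\lambda, \tag{4.3}$$

where $\mathcal D_k=\mathcal T_{k+1}\mathcal J-\mathcal T_k\mathcal J\mathcal S_1$.

### 4.2. Step 2: long absences from the ball

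Let $\tau=\inf\{t\ge0:X_t\in\overline O\}$ and $\mathcal K_t\mu=\mathbb E_\mu[\delta_{X_t};\tau>t]$. Since $0\le\mathcal K_t\le\mathcal S_t$, the operator $\mathcal K_t$ is weakly compact on $L^1$. Its square is therefore compact, by the Dunford–Pettis theorem. Its kernel is strictly positive on the connected set $\mathbb R^n\setminus\overline O$. Jentzsch's theorem gives $\kappa>0$ such that

$$\|e^{\kappa t}\mathcal K_t-\Pi\|\to0,\qquad \Pi\mu=\phi\int\psi\,d\mu. \tag{4.4}$$

Here $\phi$ is the quasi-stationary density, and $\psi$ is bounded, positive outside $\overline O$, and zero on $\overline O$. Applying $\mathcal K_1$ first extends (4.4) from densities to measures. In particular, $\mathbb P_x(\tau>t)=e^{-\kappa t}(\psi(x)+o(1))$ uniformly in $x$.

We call $p_\lambda$ *coherent on $O$* if some constant multiple of it has positive real part on $\overline O$. We also set

$$\Theta(\Lambda,h)=\sup_{x\in\overline O}\mathbb E_x\exp\Big(-\Lambda\int_0^hF(X_r)\,dr\Big).$$

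**Lemma 4.2.**

*(a) For $h>0$ and $\Lambda\ge2$, we have $\Theta(\Lambda,h)\le C_h(\log\Lambda)^{-3/2}$.*

*(b) For fixed $x_0$, the rate $\kappa$ is continuous in $r_0$ and tends to zero as $r_0\to0$.*

*(c) If $p_\lambda$ is coherent on $O$, then $\int\psi p_\lambda\ne0$.*

*Proof.* (a) For small $\eta>0$, consider $u=1-e^{k(d-2\eta)}$ on the shell $\{-1\le d\le2\eta\}$, where $\nabla d\neq0$. For a large fixed $k$, there is $c_1>0$, independent of $\eta$, with $\mathcal L^\dagger u\le-c_1$ on the shell and $u\ge c_1$ on $\{d=-1\}$. Moreover $u\ge0$, and $u\le2k\eta$ where $d\ge0$. From such a starting point, optional stopping bounds both the mean exit time and the probability of exit through $\{d=-1\}$ by $C\eta$. Hence

$$\sup_{x\in\overline O}\mathbb P_x\big(d(X_t)<2\eta\text{ for all }t\le h/2\big)\le C_h\eta, \tag{4.5}$$

locally uniformly in $r_0$. After reaching $2\eta$, the process $d(X_t)$ stays above $\eta$ for a time $\eta^3$ except with probability $C\eta$, by Doob's inequality. Therefore

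$$\Theta(\Lambda,h)\le C_h\eta+\exp\big(-\Lambda\eta^3e^{-\eta^{-1/2}}\big).$$

For large $\Lambda$, take $\eta=(\log\Lambda)^{-3/2}$.

(b) By compactness, the densities $\mathcal S_1\delta_x$ are uniformly integrable. For radii $r<r'$, the two operators $\mathcal K_1$ differ in norm by at most

$$\sup_x\mathbb P_x(1-h<\tau_{r'}\le1)+\sup_{|x-x_0|\le r'}\mathbb P_x(\tau_r>h).$$

On the first event, $X_1$ lies in a thin shell about the sphere except with small probability. That term is thus small for small $h$, locally uniformly in $r'$. The second term tends to zero with $r'-r$, by (4.5). The spectral radius is continuous on compact operators, so $\kappa$ is continuous.

Given $\delta>0$, choose $\eta$ with $\sup_x\mathbb P_x(|X_1-x_0|<\eta)\le\delta$. An elliptic diffusion in dimension $n\ge2$ does not hit a given point [14]. Hence $\mathbb P_x(\tau\le1)\downarrow0$ as $r_0\to0$ on the sphere $|x-x_0|=\eta$, uniformly by Dini's theorem. For small $r_0$, the strong Markov property gives $\mathbb P_x(\tau\le1)\le\delta$ whenever $|x-x_0|\ge\eta$. For these $x$ we get $\mathbb P_x(\tau>k)\ge(1-2\delta)^k$, so $\kappa\le-\log(1-2\delta)$.

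(c) Put $u_t(x)=\mathbb E_x[\psi(X_t);\tau\le t]\ge0$. Since $\mathbb E_x\psi(X_t)=e^{-\kappa t}\psi(x)+u_t(x)$,

$$\int u_tp_\lambda=(e^{\lambda t}-e^{-\kappa t})\int\psi p_\lambda. \tag{4.6}$$

After multiplying by a constant, we have $\Re p_\lambda\ge p_0$ on a slightly larger ball. Outside that ball, $u_t=o(t)$ uniformly as $t\to0$, because a fixed shell must be crossed in time $t$. Using (4.6) also for $p_0$, we find

$$\Re\int u_tp_\lambda\ge\int u_tp_0-o(t)=\kappa t\int\psi p_0-o(t)>0$$

for small $t$. The right side of (4.6) is therefore nonzero. ∎

The Laplace transform of $Y_t$ is governed by a killing rate that grows with time. For $s\le t$, define the contractions

$$\mathcal U(t,s)\mu=\mathbb E_\mu\Big[\delta_{X_{t-s}}\exp\Big(-\int_s^tce^{2cr}F(X_{r-s})\,dr\Big)\Big].$$

They satisfy $\mathcal U(t,r)\,\mathcal U(r,s)=\mathcal U(t,s)$ and

$$\mathbb E_\mu\big[\delta_{X_t}e^{-\xi^2Y_t/2}\big]=\mathcal U(s,s-t)\mu,\qquad \xi=e^{cs}. \tag{4.7}$$

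We compare $\mathcal U$ with $\mathcal K$ by a summable perturbation argument, in the spirit of Levinson [17].

**Lemma 4.3.** *For all large $c$, we have $\|\mathcal U(t,s)\|\le Ce^{-\kappa(t-s)}$ for $t\ge s\ge0$. As $t\to\infty$, the operator $e^{\kappa t}\mathcal U(t,0)$ converges in norm to an operator $\Pi_c$ with range in $\mathbb C\phi$. Moreover, $\|\Pi_c-\Pi\|\to0$ as $c\to\infty$.*

*Proof.* In this proof the constants do not depend on $c$. Put $\Theta_j=\Theta(ce^{2cj},1)$ and $\Sigma_s=\sum_{j\ge\lfloor s\rfloor}\Theta_j$. By Lemma 4.2(a), $\Sigma_0$ is finite and tends to zero as $c\to\infty$. The strong Markov property gives

$$\mathcal U(t,s)\delta_x=\mathcal K_{t-s}\delta_x+\mathbb E_x\big[\mathcal U(t,s+\tau)\delta_{X_\tau};\tau\le t-s\big]. \tag{4.8}$$

Fix $t_*$, and let $C_*<\infty$ be the supremum of $e^{\kappa(t-s)}\|\mathcal U(t,s)\|$ over $0\le s\le t\le t_*$. Consider the event that $j\le\tau<j+1$ and $\tau\le t-s-1$. It has probability at most $Ce^{-\kappa j}$. On this event, splitting off the first unit of time after $\tau$ gives

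$$\|\mathcal U(t,s+\tau)\delta_{X_\tau}\|\le\Theta_{\lfloor s\rfloor+j}\,C_*e^{-\kappa(t-s-j-2)}.$$

These events contribute at most $CC_*\Sigma_se^{-\kappa(t-s)}$ in total. The remaining paths have probability at most $Ce^{-\kappa(t-s)}$. Thus $C_*\le C+C\Sigma_0C_*$, and $C_*\le2C$ for large $c$, independently of $t_*$.

Now fix $h\in(0,1)$. The paths with $t-s-1<\tau\le t-s-h$ contribute at most $Ce^{-\kappa(t-s)}\Theta(ce^{2c(t-1)},h)$ to (4.8). Those with $t-s-h<\tau\le t-s$ have probability at most $e^{-\kappa(t-s)}(Ch+o(1))$, by (4.4). Letting $t\to\infty$ and then $h\to0$ gives

$$\limsup_{t\to\infty}\|e^{\kappa(t-s)}\mathcal U(t,s)-\Pi\|\le C\Sigma_s.$$

Hence $e^{\kappa t}\mathcal U(t,0)$ eventually lies within $C\Sigma_s$ of $e^{\kappa s}\Pi\,\mathcal U(s,0)$. Since $\Sigma_s\to0$ as $s\to\infty$, it converges, and the limit has range in $\mathbb C\phi$. Taking $s=0$ gives $\|\Pi_c-\Pi\|\le C\Sigma_0$. ∎

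From now on, $c>\kappa$ is large enough for Lemma 4.3 to apply.

### 4.3. Step 3: error decomposition

We next estimate the series (4.3) term by term.

**Lemma 4.4.** *Let $0<\delta\le1$.*

*(a) $P_0(|z|\le\delta)\le C\delta^{\kappa/c}$.*

*(b) If $a<c$ and $a\ne\kappa$, then*

$$\|P_\lambda\|\le C\big(1+\varepsilon^{(\kappa-a)/c}\big),\qquad\|1_{|z|\ge\delta}P_\lambda\|\le C\big(1+\delta^{(\kappa-a)/c}\big).$$

*(c) Let $\kappa\le b<c$. Suppose that no base eigenvalue has real part $-b$, and that those with $-b<\Re\lambda<0$ are simple and nonreal. Then (4.1) satisfies (3.2), with these eigenvalues retained and $V=C\varepsilon^{(\kappa-b)/c}(1+|z|)$.*

*Proof.* For $0\le s\le t$, equation (4.7) gives $\mathbb P_x(Y_t\le e^{-2cs})\le e^{1/2}\|\mathcal U(s,0)\|\le Ce^{-\kappa s}$. Summing over dyadic ranges of $Y_t$, we get

$$\mathbb E_x(y^2+Y_t)^{-1/2}\le Cy^{\kappa/c-1}\qquad(y\ge e^{-ct}). \tag{4.9}$$

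The Gaussian in (4.2) gives $[-\delta,\delta]$ a mass of at most $C\delta(\delta^2+Y_t)^{-1/2}$. Taking $\mu=p_0$ and $t\to\infty$ proves (a).

Define $\Delta_\delta(t)=\min\{e^{-\kappa t},\ \delta^{\kappa/c-1}e^{-ct}\}$. Taking $y=\max\{\delta,e^{-ct}\}$ in (4.9) gives

$$\mathbb E_x\min\big\{1,\ e^{-ct}(\delta^2+Y_t)^{-1/2}\big\}\le C\Delta_\delta(t). \tag{4.10}$$

Let $Y'$ be the functional $Y_k$ evaluated on the shifted path $X_{1+\cdot}$. Then $0\le Y_{k+1}-Y'\le e^{-2ck}$, and

$$\mathcal D_k\mu=\mathbb E_\mu\big[\delta_{X_{k+1}}\otimes(G_{\varepsilon^2+Y_{k+1}}-G_{\varepsilon^2+Y'})\big].$$

For every $y\ge0$ we have $\int_{|z|\ge y}|\partial_vG_v|\,dz\le C/(v+y^2)$. Combining this with the trivial bound $2$ and with (4.10) gives

$$\|\mathcal D_k\|\le C\Delta_\varepsilon(k),\qquad\|1_{|z|\ge\delta}\mathcal D_k\|\le C\Delta_\delta(k).$$

Since $\sum_ke^{ak}\Delta_\delta(k)\le C(1+\delta^{(\kappa-a)/c})$, part (b) follows from (4.3).

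For (c), put $B=\varepsilon^{(\kappa-b)/c}\ge1$, so that $\Delta_\varepsilon(t)\le Be^{-bt}$. The remainder in (3.2) evolves under the contraction $\mathcal T_t$, so it suffices to consider integer $t$. Write

$$\delta_x=\sum_{\Re\lambda>-b}Q^*_\lambda(x)p_\lambda+\nu_x.$$

The functions $Q^*_\lambda$ are bounded, and $\|\mathcal S_t\nu_x\|\le Ce^{-b't}$ for some $b'>b$. The remainder has three parts.

First, each retained mode satisfies

$$\|\mathcal T_t\mathcal Jp_\lambda-e^{\lambda t}P_\lambda\|\le CB\sum_{k\ge t}e^{a(k-t)-bk}\le CBe^{-bt}.$$

Second, the identity $\mathcal T_t\mathcal J=\mathcal J\mathcal S_t+\sum_{k<t}\mathcal D_k\mathcal S_{t-1-k}$ gives

$$\|\mathcal T_t\mathcal J\nu_x\|\le Ce^{-b't}+CB\sum_{k<t}e^{-bk-b'(t-k)}\le CBe^{-bt}.$$

Third, compare the initial points $(x,z)$ and $(x,z')$ for $t\ge1$. Given $X$, the two laws of $Z_t$ are Gaussians whose means differ by $e^{-ct}|z-z'|$, with a common variance of at least $(\varepsilon^2+Y_t)/2$. Apply (4.10) and average $z'$ against $G_{\varepsilon^2}$ to obtain

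$$\|\mathcal T_t(\delta_{(x,z)}-\mathcal J\delta_x)\|\le C(1+|z|)Be^{-bt}.$$

This bound is trivial at $t=0$. Adding the three parts proves (c). ∎

### 4.4. Step 4: eigenfunction asymptotics

To obtain lower bounds, we find the shape of $P_\lambda$ in the variable $\zeta=z/\varepsilon$. Put

$$\beta=-\frac{\lambda+\kappa}{c},\qquad H_\beta(\zeta)=\frac1\pi\int_0^\infty\xi^\beta e^{-\xi^2/2}\cos(\xi\zeta)\,d\xi.$$

Here $\Re\beta=(a-\kappa)/c\in(-1,1)$ when $a<c$. The function $H_\beta$ is continuous, and $H_\beta(0)\ne0$ because Euler's gamma function has no zeros.

**Lemma 4.5.** *Let $p_\lambda$ be coherent on $O$, allowing $\lambda=0$. For every sufficiently large $c$ there is $A_\lambda\ne0$ such that*

$$\sup_\zeta\big\|\varepsilon^{1+\beta}P_\lambda(\cdot,\varepsilon\zeta)-A_\lambda H_\beta(\zeta)\,\phi\big\|\to0\qquad(\varepsilon\to0).$$

*In particular, $\|1_{|z|\le\varepsilon}P_\lambda\|\asymp\varepsilon^{(\kappa-a)/c}$.*

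*Proof.* By (4.2), (4.3) and (4.7), the Fourier transform of $P_\lambda$ in $z$ equals $e^{-\varepsilon^2\xi^2/2}w(|\xi|)$, where

$$w(e^{cs})=\lim_{t\to\infty}e^{-\lambda t}\,\mathcal U(s,s-t)p_\lambda\in L^1(\mathbb R^n).$$

The function $w$ is independent of $\varepsilon$, and the case $\varepsilon=1$ shows that it is bounded on $[0,1]$. For $s\ge0$ we have $w(e^{cs})=e^{-\lambda s}\mathcal U(s,0)w(1)$. Lemma 4.3 now gives

$$\|w(\xi)\|\le C(1+\xi)^{\Re\beta},\qquad \xi^{-\beta}w(\xi)\to\Pi_cw(1)=:A_\lambda\phi\quad(\xi\to\infty).$$

By Fourier inversion,

$$\varepsilon^{1+\beta}P_\lambda(\cdot,\varepsilon\zeta)=\frac1\pi\int_0^\infty\varepsilon^\beta w(\xi/\varepsilon)\,e^{-\xi^2/2}\cos(\xi\zeta)\,d\xi.$$

The norm of the integrand is at most $C(1+\xi^{\Re\beta})e^{-\xi^2/2}$. Dominated convergence gives the stated limit.

It remains to show that $A_\lambda\ne0$. The total killing on $[-k-1,-k]$ is at most $e^{-2ck}$, so $\|\mathcal U(0,-k-1)-\mathcal U(0,-k)\mathcal S_1\|\le e^{-2ck}$. Hence

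$$\big\|w(1)-e^{-\lambda}\mathbb E_{p_\lambda}[\delta_{X_1}e^{-Y_1/2}]\big\|\le\|p_\lambda\|\sum_{k\ge1}e^{a(k+1)-2ck}.$$

As $c\to\infty$, the right side vanishes and $Y_1\to F(X_1)$ almost surely. Thus $w(1)\to e^{-F/2}p_\lambda$ in $L^1$. Since $\Pi_c\to\Pi$ and $F\psi=0$, we get $A_\lambda\to\int\psi p_\lambda$, which is nonzero by Lemma 4.2(c). ∎

### 4.5. Step 5: separation from the invariant distribution

**Theorem 4.6.** *Let (2.1) be confined. Fix finitely many of its forward eigenmodes with nonzero eigenvalues, and let $b$ exceed their decay rates. There are a ball $O$ and a number $c>b$ such that (4.1) has the following properties.*

*(i) Its spectrum is discrete and independent of $\varepsilon$. In $\{\Re\lambda\ge-b\}$, its eigenvalues, multiplicities and backward eigenfunctions are those of (2.1).*

*(ii) Each chosen mode has $a>\kappa$, and for small $\varepsilon$ and all $0<\delta\le1$,*

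$$P_0(|z|\le\delta)\le C\delta^{\kappa/c},\qquad m_\lambda(|z|\ge\delta)\le C(\varepsilon/\delta)^{(a-\kappa)/c}.$$

*In particular, $E=\{|z|\le\sqrt\varepsilon\}$ satisfies $P_0(E)\to0$ and $m_\lambda(E)\to1$ as $\varepsilon\to0$.*

*(iii) In the variables $(x,\zeta)$, each chosen $m_\lambda$ converges in $L^1$ to the probability density proportional to $\phi(x)|H_\beta(\zeta)|$.*

*Proof.* A nonzero solution of a second-order elliptic equation with smooth coefficients and real principal part cannot vanish on an open subset of $\mathbb R^n$ [18]. There is thus a point $x_0$ at which none of the chosen modes vanishes. On a small ball about $x_0$ they are all coherent, and $\kappa$ is below all their decay rates by Lemma 4.2(b). Take $c>b$ large.

Part (i) is Lemma 4.1. Lemmas 4.4(b) and 4.5 give $\|P_\lambda\|\asymp\varepsilon^{(\kappa-a)/c}$, and (ii) then follows from Lemma 4.4(a) and (b). Lemma 4.5 gives convergence on bounded ranges of $\zeta$, and (ii) with $\delta=R\varepsilon$ controls the mass in $|\zeta|\ge R$. This proves (iii). ∎

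If the base is robustly oscillatory, then so is (4.1). For large $b$ it has the same quality factor, spectral gap and $Q$-function. The separation can also be made geometric. In the coordinate $u=z+\tanh(z/\sqrt\varepsilon)$, each chosen $m_\lambda$ concentrates on the hyperplane $u=0$, while $P_0(|u|<1)\to0$.

The next statement is a lower bound for any method that sees only trajectories.

**Corollary 4.7.** *In Theorem 4.6, let $\lambda$ be a chosen eigenvalue that is simple. For each small $\varepsilon$ there is a second SDE, with the same spectrum and the same $Q^*_\lambda$ as (4.1), for which the following holds. Suppose an estimator $\hat m$ observes $K$ trajectories of length $T\ge1$ from one of the two systems. Each starting point has that system's stationary law, and the starting points may be independent or identical. If $KT=o(\varepsilon^{-\kappa/c})$, then for one of the systems*

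$$\mathbb P\big(\|\hat m-m_\lambda\|\ge\tfrac12\big)\ge\tfrac12-o(1).$$

*Proof.* We use the variables $(x,\zeta)$, in which the coefficients are independent of $\varepsilon$ outside $O\times\mathbb R$. By (iii), some fixed compact set $E_0$, disjoint from $\overline O\times\mathbb R$, has $m_\lambda(E_0)>3/4$ for small $\varepsilon$. Choose a vector field in the $\zeta$ direction, with compact support $E_1$ disjoint from $\overline O\times\mathbb R$, whose time-one map $\Phi$ satisfies $\Phi(E_0)\cap E_0=\emptyset$.

The image of (4.1) under $\Phi$ has the same spectrum. It has the same $Q^*_\lambda$, because $\Phi$ preserves $x$. Its mass distribution is $\Phi_*m_\lambda$, and $\|\Phi_*m_\lambda-m_\lambda\|>1$.

Let $E_2$ be a compact neighborhood of $E_1$, also disjoint from $\overline O\times\mathbb R$. In the unit of time after a visit to $E_1$, the expected time spent in $E_2$ is bounded below independently of $\varepsilon$. A stationary trajectory therefore visits $E_1$ by time $T$ with probability at most

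$$C(T+1)P_0(E_2)\le CT\varepsilon^{\kappa/c}.$$

A trajectory that avoids $E_1$ equals its image under $\Phi$. The two data sets can thus be coupled to agree with probability $1-o(1)$. On that event, $\hat m$ cannot be within $1/2$ of both targets. ∎

## 5. Examples

Our base is the noisy Stuart–Landau oscillator studied in [1, §5.1]:

$$\begin{aligned}dX_1&=[-4X_1(|X|^2-1)+\omega X_2]\,dt+\sqrt{2D}\,dW_1,\\ dX_2&=[-4X_2(|X|^2-1)-\omega X_1]\,dt+\sqrt{2D}\,dW_2.\end{aligned} \tag{5.1}$$

The function $y=\mathbb E|X_t|^2$ obeys $\dot y\le-8y^2+8y+4D$, so it is bounded at each positive time independently of $X_0$. Thus (5.1) is confined, and Theorem 4.6 applies for all $D>0$ and all $\omega$. This includes the values $\omega=2$, $D=0.09473$ used in [1].

### 5.1. A 3D oscillator that attains the concentration bound

Enlarging the ball until $\kappa>a$ turns the counterexample into an extremal example.

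**Theorem 5.1.** *Let $1<\theta\le\upsilon$. There are $D$, $\omega$, $O$ and $c$ such that the extension (4.1) of (5.1) is robustly oscillatory, with a quality factor as large as desired, and the following holds for its slowest mode $\lambda$. The bound (3.2) is satisfied with $b=\upsilon a$, with retained eigenvalues independent of $\varepsilon$, and with $M=1$ if $\upsilon<4$. For $E=\{|z|\le\varepsilon\}$ and $\delta=\varepsilon^{a/c}$,*

$$m_\lambda(E)\asymp\delta^{\theta-1},\qquad P_0(E)\asymp\delta^{\theta},\qquad\Gamma\asymp\delta^{\theta-\upsilon}.$$

*Consequently $m_\lambda(E)\asymp\Gamma^{1/\upsilon}P_0(E)^{1-1/\upsilon}$.*

*Proof.* **The spectrum.** Use polar coordinates $(r,\alpha)$ and put $v(r)=(r^2-1)^2$, so that $p_0\propto e^{-v/D}$. On $L^2(p_0)$, the operator $\mathcal L^\dagger$ is the sum of the self-adjoint operator $D\Delta-\nabla v\cdot\nabla$ and the commuting rotation $-\omega\partial_\alpha$. The embedding $H^1(p_0)\subset L^2(p_0)$ is compact, since $|\nabla v|^2/(4D)-\Delta v/2\to\infty$.

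The eigenvalues on $L^2(p_0)$ agree with those of §2. Indeed, bounded generalized eigenfunctions lie in $L^2(p_0)$, and an eigenfunction $Q\in L^2(p_0)$ gives the forward mode $\overline Qp_0\in L^1$.

Let $q(r)\propto re^{-v(r)/D}$ be the radial probability density. In the angular sector $\ell\in\mathbb Z$ the frequency is $|\ell|\omega$, and the decay rates are the eigenvalues in $L^2(q)$ of the form

$$D\int_0^\infty\big(u'^2+\ell^2u^2/r^2\big)\,q\,dr.$$

Cauchy–Schwarz gives $\int(u-u(1))^2q\le\chi(D)\int u'^2q$, where

$$\chi(D)=\int_0^\infty\Big|\int_1^r\frac rs\,e^{(v(s)-v(r))/D}\,ds\Big|\,dr.$$

This integral is finite at $D=1$, and tends to zero as $D\to0$ by dominated convergence. By min-max, every decay rate except the lowest in each sector is at least $D/\chi(D)$.

Let $a_\ell$ be the lowest rate in sector $\ell\ge1$. Since $q$ concentrates at $r=1$, the test function $\min\{2r,1\}$ gives $a_\ell\le D(\ell^2+o(1))$. By the inequality above, the normalized minimizer is then asymptotically constant in $L^2(q)$. It follows that $a_\ell/D\to\ell^2$. Testing with the minimizer for $\ell=1$ also shows that $a_\ell<\ell^2a_1$ for $\ell\ge2$.

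Fix a small $D$, and set $a=a_1$ and $b=\upsilon a$. Then $b$ is not a decay rate. For every $\omega>0$, the eigenvalues with real part in $(-b,0)$ are simple and nonreal, and they form a single pair if $\upsilon<4$. The slowest mode is $u(r)e^{\pm i\alpha}p_0$, with $u>0$ for $r>0$. It is coherent on any disc whose closure lies in $\{x_1>0\}$.

**The ball.** Let $O$ be the disc whose diameter is the segment $[\eta,1/\eta]$ of the $x_1$-axis. We claim that $\kappa>b$ if $\eta$ is small and $\omega$ is then taken large.

Normalize $\psi$ in $L^2(p_0)$. Integration by parts with radial cutoffs gives $D\int|\nabla\psi|^2p_0=\kappa$. Suppose that $\kappa\le b$ along a sequence $\omega\to\infty$. A subsequence of the $\psi$ converges in $L^2(p_0)$ to a unit vector with energy at most $b$ that vanishes on $O$. Dividing the eigenvalue equation by $\omega$, as in [19], shows that the angular derivative of the limit is zero. The limit therefore vanishes for $\eta<r<1/\eta$. This is impossible for small $\eta$, because unit vectors with energy at most $b$ form a compact subset of $L^2(p_0)$. The claim follows.

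By Lemma 4.2(b), we can now shrink the disc about its center until $\kappa=\theta a$. Take $c>b$ large.

**The three estimates.** Since $\kappa>a$, Lemma 4.4(b) gives $\|p_\lambda\|\le\|P_\lambda\|\le C$. Lemma 4.5, applied to $p_\lambda$ and $p_0$, yields the orders of $m_\lambda(E)$ and $P_0(E)$. Lemma 4.4(c) gives (3.2) with $V=C\delta^{\theta-\upsilon}(1+|z|)$. Finally, $\mathcal L^\dagger z^2\le-2cz^2+4c$, so (3.1) gives $\int z^2\,dm_\lambda\le4$. Hence $\Gamma\asymp\delta^{\theta-\upsilon}$. ∎

For $\theta=\upsilon$, the factor $\Gamma$ stays bounded. The exponent of $P_0(E)$ in (3.3) therefore cannot be raised, however large a constant is allowed for bounded $\Gamma$. The cases $\theta<\upsilon$ show that the exponent of $\Gamma$ in (3.3) cannot be lowered.

The ratio $\upsilon=2$ is a threshold for importance sampling. Applying (3.3) to level sets gives

$$P_0(m_\lambda/P_0>s)\le\Gamma\,(2e^{a\sigma}/s)^\upsilon.$$

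For $\upsilon>2$, the variance of the weight $m_\lambda/P_0$ is thus bounded in terms of $\Gamma$, $a\sigma$ and $\upsilon$. For $\theta=\upsilon<2$, these quantities remain bounded while $m_\lambda(E)^2/P_0(E)\asymp\delta^{\upsilon-2}\to\infty$, so the variance diverges.

### 5.2. A 4D oscillator with additive noise

State-dependent noise can be removed at the cost of one more variable.

**Theorem 5.2.** *In Theorem 4.6, suppose that $g=\sqrt{2D}\,I$, as in (5.1). For every $\eta>0$ there is an SDE on $\mathbb R^{n+2}$ with smooth drift, noise matrix $\sqrt{2D}\,I$ and discrete spectrum, with the following properties. In $\{\Re\lambda\ge-b\}$ it has the eigenvalues and backward eigenfunctions of the base. Some set $E$ satisfies $P_0(E)<\eta$ and $m_\lambda(E)>1-\eta$ for all the chosen modes.*

*Proof.* Fix $O$, $c$ and $\varepsilon$ so that (4.1) satisfies these two inequalities. For $\gamma\ge4c/\varepsilon^2$, attach to $X$ the variables

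$$dN=-\gamma N\,dt+\sqrt{2\gamma}\,dW'',\qquad dZ=\big[-cZ+\sqrt{c\gamma F(X)}\,N\big]dt+\sqrt{2c}\,\varepsilon\,dW',$$

driven by independent Wiener processes. Multiplying $N$ and $Z$ by constants makes both noise amplitudes equal to $\sqrt{2D}$.

The linear flow contracts $|N|+|Z|$ at rate $c$. The proof of Lemma 4.1 therefore applies with the weight $e^{|N|+|Z|}$, provided we order the monomials $Z^kN^l$ by total degree and then by $k$. The eigenvalues are $\lambda-kc-l\gamma$, and (4.3) holds with $\mathcal J\mu=\mu\otimes G_1\otimes G_{\varepsilon^2}$.

Start from this initial law and condition on $X$. Then $(N_t,Z_t)$ is a centered Gaussian vector with $\Sigma_{NN}=1$ and

$$\dot\Sigma_{NZ}=-(\gamma+c)\Sigma_{NZ}+\sqrt{c\gamma F},\qquad\dot\Sigma_{ZZ}=-2c(\Sigma_{ZZ}-\varepsilon^2)+2\sqrt{c\gamma F}\,\Sigma_{NZ}.$$

Thus $0\le\Sigma_{NZ}\le\sqrt{c/\gamma}$ and $\varepsilon^2\le\Sigma_{ZZ}\le2$. The covariance stays in a compact convex set of positive definite matrices, independent of $\gamma$. On that set, the Gaussian density is a Lipschitz function of its covariance with values in $L^1$.

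By the two linear equations, resetting the covariance to its initial value at time $1$ changes it at time $k+1$ by at most $Ce^{-2ck}$. Hence $\|\mathcal D_k\|\le C_\varepsilon e^{-2ck}$, uniformly in $\gamma$.

As $\gamma\to\infty$, continuity of the path gives $\sqrt\gamma\,\Sigma_{NZ}(t)\to\sqrt{cF(X_t)}$ for $t>0$. Therefore $\Sigma_{NZ}(t)\to0$ and $\Sigma_{ZZ}(t)\to\varepsilon^2+Y_t$. By dominated convergence in (4.3), the stationary density and the chosen modes converge in $L^1$ to those of (4.1), multiplied by $G_1(N)$. The two strict inequalities persist for large $\gamma$. ∎

## 6. Discussion

We have shown that the concentration expected in [1] is controlled by the size of the neglected modes. When the truncation retains only oscillating modes and has a remainder of moderate size, sampling from the invariant distribution captures the retained modes, with the optimal exponent $1-a/b$. The error analysis in [1, §4] likewise takes the amplitude of the neglected modes to be of order one. Theorems 3.1 and 4.6 together show that such an assumption does not follow from robust oscillation, since $\Gamma$ can diverge while every eigenvalue stays fixed.

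The forward and backward problems can also differ greatly in difficulty. In our examples, the $Q$-function can be computed from the base variables at a cost independent of $\varepsilon$. Learning the forward mode from stationary trajectories requires a total observation time of at least order $\varepsilon^{-\kappa/c}$. This lower bound does not apply to a solver that is also given the coefficients, such as the operator-loss stage of [1].

Our counterexamples use either weak noise in one coordinate or a large drift. They do not settle the case of one fixed vector field with isotropic noise tending to zero. In that setting, Theorem 3.1 gives concentration once $\Gamma$ is estimated, and finding such estimates for chaotic and heteroclinic oscillators is a natural next step.

## References

1. M. Kreider, P. J. Thomas, Y. Li, *Artificial neural network solver for Fokker-Planck and Koopman eigenfunctions*, arXiv:2508.20339.
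2. P. J. Thomas, B. Lindner, *Asymptotic phase for stochastic oscillators*, Phys. Rev. Lett. 113 (2014).
3. A. Pérez-Cervera, B. Gutkin, P. J. Thomas, B. Lindner, *A universal description of stochastic oscillators*, Proc. Natl. Acad. Sci. USA 120 (2023).
4. W. Huang, M. Ji, Z. Liu, Y. Yi, *Concentration and limit behaviors of stationary measures*, Physica D 369 (2018).
5. M. Ji, Z. Shen, Y. Yi, *Quantitative concentration of stationary measures*, Physica D 399 (2019).
6. Y. Li, Y. Yi, *Systematic measures of biological networks I*, Comm. Pure Appl. Math. 69 (2016).
7. Z. Shen, S. Wang, Y. Yi, *Concentration of quasi-stationary distributions for one-dimensional diffusions with applications*, Ann. Inst. H. Poincaré Probab. Statist. 60 (2024).
8. L. Hervé, J. Ledoux, *Spectral analysis of Markov kernels and application to the convergence rate of discrete random walks*, arXiv:1312.1656.
9. J. Gu, *Dissipation-coherence tradeoff for stochastic oscillations*, arXiv:2606.05498.
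10. K. Seibold, *Circulation of attracting and repelling limit cycles in Liouvillian eigenoperators*, arXiv:2612.50838.
11. T. Mori, T. Shirai, *Resolving a discrepancy between Liouvillian gap and relaxation time in boundary-dissipated quantum many-body systems*, Phys. Rev. Lett. 125 (2020).
12. I. Kontoyiannis, S. P. Meyn, *Geometric ergodicity and the spectral gap of non-reversible Markov chains*, arXiv:0906.5322.
13. D. A. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.
14. A. Friedman, *Stochastic Differential Equations and Applications*, Vols. 1–2, Academic Press, 1975–1976.
15. K.-J. Engel, R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.
16. H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, 1974.
17. N. Levinson, *The asymptotic nature of solutions of linear systems of differential equations*, Duke Math. J. 15 (1948).
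18. N. Aronszajn, *A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order*, J. Math. Pures Appl. 36 (1957).
19. H. Berestycki, F. Hamel, N. Nadirashvili, *Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena*, Comm. Math. Phys. 253 (2005).
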